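# Prediction Sets When Target Shift Holds One Covariate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction under target shift assumes that the joint law of all covariates given the outcome is the same in the source and target populations. In the MIMIC-III analysis of Yi, Tang and Wang (2025), this assumption is checked one covariate at a time. We determine what can be guaranteed when only the weaker invariance holds and the dependence among covariates may change arbitrarily. We construct prediction sets that use no target labels, have finite-sample coverage, and converge in expected length to the optimum at every distribution. We then find the exact price of the weaker assumption in regular models with many covariates. If every $k$ covariates are jointly invariant, the optimal length solves a Gaussian moment problem of order $k+1$ with unlabeled target data, and of order $k$ without them. For $k=1$ in location models, the usual 90% oracle set can have coverage as low as 63%, under a shift that neither unlabeled data nor covariate-wise tests can detect. Validity is restored by sets that are 28% longer, and no smaller increase suffices. For bounded, known likelihood scores, the optimal length with $p$ covariates and $n$ unlabeled observations has order $p^{-1/2}+n^{-1/2}$.

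## 1. Introduction

Clinical outcomes are often recorded in one population and needed in another. Target shift makes the transfer possible by letting the law of the outcome $Y$ change while the law of the covariates $X$ given $Y$ stays fixed. For continuous outcomes, Yi, Tang and Wang (2025) exploit this structure in their CPUTS procedure. It estimates the outcome likelihood ratio from unlabeled target data and calibrates a highest-density set by weighted conformal prediction (Tibshirani et al., 2019).

Their application points to a gap between what is assumed and what is checked. The method requires sixteen vital signs and laboratory values to be *jointly* invariant given the outcome. The supporting tests examine each covariate *separately*. Such a check is natural, since joint invariance is hard to test in many dimensions. However, a shared treatment or instrument can alter the dependence among measurements and leave each one's distribution intact. The same gap arises when different sources record different covariates. We ask whether useful prediction sets survive in this situation, and how much longer they must be.

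Existing guarantees under target shift rely on joint invariance. For classification, Podkopaev and Ramdas (2021) reweight conformal scores, while Si et al. (2023) and Li, Han and Ma (2026) obtain finite-sample guarantees from confidence regions for the weights. For regression, Liu and Guo (2026) study optimal estimation of the weights, and Choi (2026a) develops a sensitivity analysis. Sparse joint shift (Chen, Zaharia and Zou, 2022; Choi, 2026b) lets some covariates shift along with the outcome, but fixes the joint conditional law of the rest.

The closest ideas come from decision-making under unknown dependence. Eban, Mezuman and Globerson (2014) and Farnia and Tse (2016) derive minimax predictors from low-order marginals or moments. Balsubramani and Freund (2015) show that unlabeled data can improve the worst-case combination of classifiers. Our duality argument is in this tradition and that of Kellerer (1984). We also use the randomized Markov inequality of Ramdas and Manole (2023). Moment problems appear in the study of $k$-wise independence (Benjamini, Gurel-Gurevich and Peled, 2012) and of robust empirical Bayes intervals (Armstrong, Kolesár and Plagborg-Møller, 2022). To our knowledge, none of this work determines the length of optimal prediction sets under partial invariance.

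We give three results. Theorem 1 provides a valid and asymptotically shortest procedure for any pattern of invariances and any number of sources. Theorem 2, the main result, gives the exact limiting length under $k$-wise invariance. It shows that unlabeled target data are worth exactly one order of invariance. Theorem 3 shows that the number of unlabeled observations needed is of the order of the number of covariates. The main technical step constructs target laws that preserve the entire covariate distribution and all low-order marginals exactly, yet give the prediction error any limiting law with the right first moments.

Section 2 describes the model and the procedure, and Section 3 states the theory. Section 4 evaluates the constants, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Proposed Method

### 2.1. Setup and Motivation

Let $Q$ be the target law of $(X,Y)\in\mathbb R^p\times[0,1]$. Let $\mathcal A$ be a collection of subsets of $\{1,\dots,p\}$, and write $Q_A$ for the law of $(X_A,Y)$. For each $A\in\mathcal A$ we have an i.i.d. sample from a source law $P_A$ of $(X_A,Y)$. These samples may come from the same individuals or from different studies. Independently, we have an i.i.d. sample from the covariate law $Q_X$. Let $n$ be the smallest of the sample sizes. For an independent test pair $(X^*,Y^*)\sim Q$, we require

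$$\mathbb P\{Y^*\in\widehat C(X^*)\}\ge1-\alpha. \tag{1}$$

**Assumption 1 (Partial target shift).** For each $A\in\mathcal A$, $dQ_A=w_A(y)\,dP_A$ for some $w_A$ in
$$\mathcal W=\{w\ge0:\|w\|_{W^{r,2}[0,1]}\le B\},$$
where $r>1/2$ and $B$ are known.

The single set $\{1,\dots,p\}$ gives ordinary target shift, and the singletons give coordinatewise target shift. The weights need not be identifiable. The space $W^{r,2}$ has a bounded reproducing kernel $\mathcal K$, and we put $B_0=B\sup_y\mathcal K(y,y)^{1/2}$.

Unlimited data would reveal only the *identified set* $\mathcal I$. This consists of all laws $Q'$ with $Q'_X=Q_X$ that satisfy Assumption 1 for the same sources. A *rule* is a measurable function $\theta(x,y)\in[0,1]$, the probability that $y$ is included in the set reported at $x$. For a family $\mathcal J$ of laws, define

$$\Lambda(\theta)=E_Q\int_0^1\theta(X,y)\,dy,\qquad L(\mathcal J)=\inf\{\Lambda(\theta):E_{Q'}\theta\ge1-\alpha\ \text{ for all }Q'\in\mathcal J\}.$$

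Thus $L(\{Q\})$ is the length attained by an oracle who knows $Q$, and $L(\mathcal I)$ is the best length that the data can justify.

The difference matters. Let $X_j=Y+\varepsilon_j$ with standard normal errors independent of $Y$. Suppose the errors are independent in the source but have a common positive correlation in the target. Every covariate is invariant, yet the target coverage of $\bar X\pm Cp^{-1/2}$ tends to zero as $p$ grows.

Unlabeled data offer a remedy. For an additive predictor $g(x)=\sum_jg_j(x_j)$ with square-integrable terms,

$$\sigma^2=E_Q\{Y-g(X)\}^2=E_QY^2-2\sum_jE_Q\{Yg_j(X_j)\}+E_Q\,g(X)^2.$$

The right side involves only $Q_X$ and the laws of the pairs $(X_j,Y)$; compare Farnia and Tse (2016). With $U$ uniform on $[0,1]$, the interval $g(X)\pm\sigma(U/\alpha)^{1/2}$ therefore satisfies (1) under every law sharing these marginals. Its expected length is

$$4\sigma/(3\sqrt\alpha), \tag{2}$$

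whatever the dimension and the dependence. Our procedure extends this device to general scores.

### 2.2. The Procedure

**Step 1: Nonconformity scores.** A *score* is a nonnegative function with a specified decomposition

$$R(x,y)=h(x)+\sum_{A\in\mathcal A}s_A(x_A,y),$$

whose components are continuous on $[-\infty,\infty]^p\times[0,1]$. Any choice of the $s_A$ yields a score on taking $h(x)=-\min_y\sum_As_A(x_A,y)$. Put
$$\|R\|=\|h\|_\infty+B_0\sum_A\|s_A\|_\infty,\qquad \Lambda_R=\Lambda\{(1-R)_+\}.$$
Choose a dictionary $\mathcal F$ of $N$ scores that includes zero. It may be fitted on separate data.

**Step 2: Bound the mean score.** Every $Q'\in\mathcal I$ satisfies $E_{Q'}R\le\mu(R)$, where

$$\mu(R)=E_Qh(X)+\sum_{A\in\mathcal A}\sup_{w\in\mathcal W}E_{P_A}\{w(Y)s_A(X_A,Y)\}.$$

Let $\widehat\mu(R)$ and $\widehat\Lambda_R$ be the empirical versions of $\mu(R)$ and $\Lambda_R$. Neither uses target labels.

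**Step 3: Select a score.** Fix $\delta\in(0,\alpha)$ and put
$$\epsilon_n=n^{-1/2}\bigl[1+\{2\log(N(|\mathcal A|+2)/\delta)\}^{1/2}\bigr].$$
Let $\widehat R$ minimize $\widehat\Lambda_R$ over the $R\in\mathcal F$ with $\widehat\mu(R)+\epsilon_n\|R\|\le\alpha-\delta$.

**Step 4: Form the set.** Draw $U$ uniformly on $[0,1]$ and report $\widehat C(x)=\{y:\widehat R(x,y)\le U\}$.

## 3. Theoretical Properties

### 3.1. Coverage and Optimality

The first result needs no condition beyond Assumption 1.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) The procedure satisfies (1) for all sample sizes, and*
$$E|\widehat C(X^*)|\le\min\{\Lambda_R:R\in\mathcal F,\ \mu(R)+2\epsilon_n\|R\|\le\alpha-\delta\}+2\epsilon_n+\delta.$$

*(b) Any procedure that satisfies (1) throughout the model has expected length at least $L(\mathcal I)$. Moreover,*
$$L(\mathcal I)=\sup_{Q'\in\mathcal I}L(\{Q'\})=\inf\{\Lambda_R:R\text{ a score},\ \mu(R)<\alpha\}. \tag{3}$$

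*(c) Let the dictionaries increase to a dense set of scores, with $\delta\to0$ and $\log(N/\delta)=o(n)$. Then $E|\widehat C(X^*)|\to L(\mathcal I)$.*

The proof is in Section S1. Part (b) shows that nothing is lost by using only the scores of Step 1 and Markov's inequality. Countable dense sets of scores exist, so a single procedure is asymptotically optimal at every distribution in the model.

### 3.2. The Price of Partial Invariance

We now evaluate the optimal length as $p$ grows. Coverage is required under arbitrary dependence. Length is measured at a target whose covariates happen to be conditionally independent, a fact that the analyst cannot verify.

**Assumption 2 (Regular target).** Under $Q$, the outcome has a positive density $q\in C^2[0,1]$. Given $Y=y$, the covariates are i.i.d. with density $f(x\mid y)>0$ relative to a $\sigma$-finite measure. The function $\log f$ has continuous $y$-derivatives $\ell_1,\ell_2,\ell_3$, bounded in absolute value by $H(x)\ge1$. For some $\gamma,c>0$ and all $y,v\in[0,1]$,
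$$\sup_yE_y\exp(H^\gamma)<\infty,\qquad (y-v)E_y\ell_1(X_1,v)\ge c(y-v)^2,$$
where $E_y$ denotes expectation given $Y=y$.

Assumption 2 covers $X_j=Y+\varepsilon_j$ with normal, logistic or skew-normal errors. It also covers natural exponential families, including discrete ones. The Fisher information $I(y)=E_y\ell_1(X_1,y)^2$ is at least $c$.

Let $\mathcal I^-_{p,k}$ consist of all laws that agree with $Q$ on $(X_A,Y)$ whenever $|A|\le k$. Let $\mathcal I_{p,k}$ consist of those that also agree with $Q$ on $X$. The latter is the identified set under $k$-wise invariance whenever the law of $X_1$ determines that of $Y$, as it does in location models. The former describes an analyst who knows the weights but has no unlabeled target data.

Let $\Pi_m$ be the set of functions $\pi(t,y)\ge0$ that are polynomials in $t\in\mathbb R$ of degree at most $m$, with coefficients continuous in $y$. For independent $Z\sim N(0,1)$ and $Y\sim q$, define

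$$\kappa_m=\inf\Bigl\{E\Bigl[I(Y)^{-1/2}\!\int\{1-\pi(t,Y)\}_+\,dt\Bigr]:\pi\in\Pi_m,\ E\pi(Z,Y)\le\alpha\Bigr\}.$$

**Theorem 2.** *Under Assumption 2, for every fixed $k\ge1$ and $\alpha\in(0,1)$, as $p\to\infty$,*
$$\sqrt p\,L(\mathcal I_{p,k})\to\kappa_{k+1},\qquad \sqrt p\,L(\mathcal I^-_{p,k})\to\kappa_k. \tag{4}$$
*Here $\kappa_1=\infty$, and $\kappa_{2d}=\kappa_{2d+1}<\infty$ for $d\ge1$. If*
$$a(y):=\alpha\,I(y)^{-1/3}\big/E\{I(Y)^{-1/3}\}\le1/3\quad\text{for all }y, \tag{5}$$
*then*
$$\kappa_2=\frac4{3\sqrt\alpha}\bigl[E\{I(Y)^{-1/3}\}\bigr]^{3/2}.$$

The proof is in Sections S2–S4. By (4), observing the target covariates has the same asymptotic value as raising the order of invariance by one. For $k=1$ this is decisive, since the order $p^{-1/2}$ is attainable with unlabeled data and not without them. Because $\kappa_2=\kappa_3$, verifying invariance for all pairs of covariates brings no further first-order gain.

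The highest-density set $C_Q(x)=\{y:q(y\mid x)\ge\tau_p\}$, randomized on its boundary to have level $1-\alpha$, attains $L(\{Q\})$. It is the set that CPUTS is designed to estimate. Let $z$ be the upper $\alpha/2$ normal quantile.

**Corollary 1.** *Suppose that Assumption 2 holds, $I$ is constant and $\alpha\le0.3$. Then*
$$\frac{L(\mathcal I_{p,1})}{L(\{Q\})}\to\frac2{3z\sqrt\alpha},\qquad \limsup_{p\to\infty}\ \inf_{Q'\in\mathcal I_{p,1}}Q'\{Y\in C_Q(X)\}\le1-\frac1{z^2}.$$

The laws responsible for this undercoverage have the same covariate distribution as $Q$. They also pass every covariate-wise invariance check, even one that uses target labels.

The same ratio is an upper bound in other settings. If the outcome is allowed to be unbounded and $Q$ is jointly Gaussian, the oracle length is $2z\sigma$, where $\sigma^2$ is the residual variance. By (2), the price is then at most $2/(3z\sqrt\alpha)$ for every $p$ and every covariance matrix.

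### 3.3. The Number of Unlabeled Observations

To isolate the role of the target sample, suppose that the source data are abundant enough for $f$ to be known. Consider procedures that use $n$ unlabeled target observations and satisfy (1) under every law for which each $X_j$ given $Y=y$ has density $f(\cdot\mid y)$. The outcome distribution and the dependence are both unrestricted. Let $L_{n,p}$ be the infimum of their expected lengths under $Q$.

**Assumption 3 (Bounded scores and completeness).** The envelope $H$ is constant. The functions $y\mapsto E_yg(X_1)$, for bounded measurable $g$, are dense in $C^3[0,1]$.

The logistic location model satisfies Assumption 3. Indeed, a functional annihilating these functions is a compactly supported distribution whose convolution with the error density vanishes. Its Fourier transform is entire and vanishes near zero, so the functional is zero.

**Theorem 3.** *Suppose that Assumptions 2 and 3 and condition (5) hold. Uniformly in $n\ge0$ and all sufficiently large $p$,*
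$$L_{n,p}\asymp p^{-1/2}+(n+1)^{-1/2}.$$
*If $p\to\infty$ and $n/p\to\infty$, then $\sqrt p\,L_{n,p}\to\kappa_2$.*

The proof is in Section S5. The sample size needed is linear in $p$, although the unknown dependence is fully nonparametric. Conversely, covariates in excess of $n$ cannot improve the order of the length.

## 4. Numerical Illustration

Table 1 evaluates the formulas in Corollary 1. No simulation is involved.

*Table 1. Coordinatewise target shift in location models with many covariates.*

| Nominal coverage | Coverage to which the oracle set can fall | Shortest valid length divided by oracle length |
|---|---|---|
| 80% | 39.1% | 1.16 |
| 90% | 63.0% | 1.28 |
| 95% | 74.0% | 1.52 |

Invariance of triples lowers the price. Taking $\pi=\alpha t^4/3$ gives $\kappa_4\le(8/5)(3/\alpha)^{1/4}I^{-1/2}$, so the ratio at the 90% level is at most 1.14.

## 5. Conclusion

Joint invariance is not needed for valid and informative prediction under target shift. Coordinatewise invariance suffices when unlabeled target data are available, and in regular models it costs an explicit constant factor in length.

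The results have limits. The sets are randomized, although the lower bounds apply to all procedures. The exact constants are evaluated at conditionally i.i.d. targets, and Theorem 3 treats the marginal measurement law as known. Theorem 1 has neither of these last two restrictions, but its dictionary may be large. Since $\mu(R)$ and $\Lambda_R$ are convex in $R$, replacing the dictionary search by convex optimization is a natural next step.

## Supplementary Material

### S1. Proof of Theorem 1

**Part (a).** Consider i.i.d. Hilbert-space variables of norm at most $b$. The distance between their sample mean and their expectation has mean at most $bn^{-1/2}$. By McDiarmid's inequality, it exceeds $b\epsilon_n$ with probability at most $\delta/\{N(|\mathcal A|+2)\}$.

For each $R\in\mathcal F$, apply this to $h(X)$, to $\int(1-R)_+dy$, and to each $s_A(X_A,Y)\mathcal K(Y,\cdot)$. By the reproducing property, with probability at least $1-\delta$,
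$$|\widehat\mu(R)-\mu(R)|\le\epsilon_n\|R\|,\qquad|\widehat\Lambda_R-\Lambda_R|\le\epsilon_n\qquad(R\in\mathcal F).$$

On this event, the conditional miscoverage is $E_Q\min(1,\widehat R)\le\mu(\widehat R)\le\alpha-\delta$. This proves (1). On the same event, every score in the minimum in (a) is feasible in Step 3, so $\Lambda_{\widehat R}\le\Lambda_R+2\epsilon_n$. Off the event, the length is at most one.

**Part (b).** The data have the same law under all $Q'\in\mathcal I$. For a valid procedure, the rule $\theta(x,y)=\mathbb P\{y\in\widehat C(x)\}$ is therefore feasible for $L(\mathcal I)$. This gives the first claim. It is also immediate that
$$\sup_{Q'}L(\{Q'\})\le L(\mathcal I)\le\inf\{\Lambda_R:\mu(R)<\alpha\}.$$

For the reverse inequality we use the minimax theorem of Fan (1953). Maximum and infimum may be exchanged for a function that is concave and upper semicontinuous on a compact convex set, and convex in its other argument.

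We work on the compactified sample space. The set $\mathcal W$ is convex and compact in $C[0,1]$. Hence $\{wP_A:w\in\mathcal W\}$ and $\mathcal I$ are convex and weakly compact.

Fix $t>\sup_{Q'}L(\{Q'\})$. For each $Q'\in\mathcal I$ there is a rule with $\Lambda(\theta)<t$ and $E_{Q'}(1-\theta)\le\alpha$. Mixing it with the constant rule 1 makes both inequalities strict. Approximating in $L^1(Q'+Q_X\otimes dy)$ then makes the rule continuous.

Apply the minimax theorem to
$$\eta\{\Lambda(\theta)-t\}+\int(1-\theta-\alpha)\,d\nu,$$
where $\theta$ ranges over continuous rules and $(\eta,\nu)$ over the compact convex set $\{(\eta,(1-\eta)Q'):0\le\eta\le1,\ Q'\in\mathcal I\}$. The infimum over $\theta$ is negative at each point, so its attained maximum is negative. Thus a single continuous $\theta$ has $\Lambda(\theta)<t$ and $\sup_{\mathcal I}E_{Q'}(1-\theta)<\alpha$.

Now let $R=h+\sum s_A$ have arbitrary continuous components, with no sign restriction. For any probability measure $Q'$, the Hahn–Banach theorem shows that $\inf_R\{\mu(R)-E_{Q'}R\}$ equals $0$ if $Q'\in\mathcal I$ and $-\infty$ otherwise. A second use of the minimax theorem gives
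$$\sup_{Q'\in\mathcal I}E_{Q'}(1-\theta)=\inf_R\Bigl\{\mu(R)+\max_{x,y}(1-\theta-R)\Bigr\}.$$
Absorbing the maximum into $h$ yields $R\ge1-\theta\ge0$ with $\mu(R)<\alpha$. Then $(1-R)_+\le\theta$, so $\Lambda_R<t$. This proves (3).

**Part (c).** Both $\mu(R)$ and $\Lambda_R$ are continuous in the components of $R$. By (3), the union of the dictionaries contains scores with $\mu(R)<\alpha$ and $\Lambda_R$ arbitrarily close to $L(\mathcal I)$. Each such score eventually enters the minimum in (a). ∎

### S2. Local Behaviour of Scores

From now on Assumption 2 is in force, and $\varphi$ denotes the standard normal density. Differentiation under integrals is justified by
$$\sup_yf(x\mid y)\le f(x\mid0)+\int_0^1H(x)f(x\mid y)\,dy.$$
In particular, $I\in C^2[0,1]$. We write $T=\{pI(Y)\}^{-1/2}\sum_j\ell_1(X_j,Y)$, so that $(T,Y)$ converges in law to $(Z,Y)$.

Let $\psi(x,y)$ be continuously differentiable in $y$, with $|\psi|+|\partial_y\psi|\le CH$ and
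$$E_y\psi(X_1,y)=0,\qquad(y-v)E_y\psi(X_1,v)\ge c(y-v)^2. \tag{S1}$$
Put
$$J(y)=-E_y\partial_y\psi(X_1,y)\ge c,\qquad\sigma^2(y)=E_y\psi(X_1,y)^2,\qquad T_\psi(x,v)=p^{-1/2}\sum_j\psi(x_j,v).$$
Let $d\ge1$, and let $\pi\in\Pi_{2d}$ have an everywhere positive coefficient of $t^{2d}$. Write $\pi_t$ for its derivative in $t$, and define
$$S(x,y)=-\sqrt p\int_0^yJ(v)\,\pi_t\{T_\psi(x,v),v\}\,dv,$$
$$R^+(x,y)=S(x,y)-\min_vS(x,v)+\min_t\pi(t,y),\qquad R^-(x,y)=\pi\{T_\psi(x,y),y\}.$$

**Lemma 1.** *For $R=R^+$ or $R=R^-$, we have $R\ge0$, $E_QR^2=O(1)$ and $E_QR\to E\pi\{\sigma(Y)Z,Y\}$. For each $\tau>0$,*
$$\sqrt p\,\Lambda_{R/\tau}\to E\Bigl[J(Y)^{-1}\!\int\{1-\pi(t,Y)/\tau\}_+\,dt\Bigr].$$
*Also, $\sqrt p\,E_Q|\{v:R(X,v)\le\tau\}|\le C(1+\tau^{1/(2d)})$ for all $p$ and all $\tau\ge0$.*

*Proof.* Condition on $Y=y\in(0,1)$. Let
$$D(v)=T_\psi(X,v)-\sqrt p\,E_y\psi(X_1,v),\qquad\Gamma=1+\sup_v|D(v)|.$$
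Since $\sup|D|\le|D(0)|+\int|D'|$, Rosenthal's inequality bounds every moment of $\Gamma$ uniformly in $p$ and $y$.

Write $v=y+t/\sqrt p$. For $t>0$, (S1) gives $T_\psi(X,v)\le\Gamma-ct$. The positive leading coefficient gives
$$-\pi_t(u,v)\ge c'(-u)_+^{2d-1}-C'(1+u_+^{2d-1}).$$
The integrand of $S$, with its sign, is thus at least $c''t^{2d-1}-C''\Gamma^{2d-1}$. Integrating, and arguing symmetrically for $t<0$, we obtain
$$S(X,v)-S(X,y)\ge c_1t^{2d}-C_1\Gamma^{2d}. \tag{S2}$$
The same lower bound holds for $R^+(X,v)$, which exceeds the left side. It holds for $R^-(X,v)$ because $|T_\psi(X,v)|\ge c|t|-\Gamma$. Consequently, for either score,
$$R(X,y)\le C\Gamma^{2d},\qquad\sqrt p\,|\{v:R(X,v)\le\tau\}|\le C(\Gamma+\tau^{1/(2d)}).$$
These inequalities give the stated bounds and uniform integrability.

Put $T_0=T_\psi(X,y)$, which converges in law to $\sigma(y)Z$. Apply the law of large numbers to $\partial_y\psi$, using its continuity and its envelope. This gives $T_\psi(X,v)=T_0-J(y)t+o_P(1)$ uniformly over bounded $t$. Hence, again uniformly over bounded $t$,
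$$S(X,v)-S(X,y)=\pi\{T_0-J(y)t,y\}-\pi(T_0,y)+o_P(1). \tag{S3}$$
By (S2), the minimum of $S$ is attained at $t=O_P(1)$. Both scores therefore equal $\pi\{T_0-J(y)t,y\}+o_P(1)$ uniformly over bounded $t$. The limits follow by uniform integrability and integration over $y$. ∎

Take $\psi=\ell_1$ and $\pi=t^2/(2I)$. Then $S$ is the negative log-likelihood, up to a function of $x$. Integrating $q(v)q(y)^{-1}\exp\{S(X,y)-S(X,v)\}$ over $v$, and using (S2) and (S3), gives the Bernstein–von Mises relation
$$\frac{\sqrt p}{q(Y\mid X)}=\frac{1+o_P(1)}{I(Y)^{1/2}\varphi(T)}. \tag{S4}$$

### S3. Perturbations That Preserve the Marginals

Call $g\in C_c^\infty(\mathbb R\times(0,1))$ *$m$-admissible* if $\inf g(t,y)/\varphi(t)>-1$ and $\int t^lg(t,y)\,dt=0$ for all $y$ and all $l=0,\dots,m$.

**Lemma 2.** *Let $g$ be $k$-admissible. For all large $p$, there is $Q'\in\mathcal I^-_{p,k}$ whose density $\rho=dQ'/dQ$ is bounded uniformly in $p$ and satisfies, under $Q$,*
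$$\rho=1+g(T,Y)/\varphi(T)+o_P(1).$$
*If $g$ is $(k+1)$-admissible, then $Q'$ can be chosen in $\mathcal I_{p,k}$.*

*Proof.* The symbol $\lesssim$ hides constants and powers of $\log p$. The construction uses a degenerate $U$-statistic, as in the Hermite limit theory of Rubin and Vitale (1980), with a leave-out cutoff that keeps it bounded.

*Step 1: Construction.* Let $\mathcal B=\{x:H(x)\le(\log p)^{2/\gamma}\}$. Uniformly in $y$, every moment $E_y(H^l1_{\mathcal B^c})$ decays faster than any power of $p$. Hence $b(y)=E_y\{\ell_1(X_1,y)\mid X_1\in\mathcal B\}$ and its first two derivatives are $O(p^{-2})$. Define
$$\zeta_j=\frac{\ell_1(x_j,y)-b(y)}{I(y)^{1/2}},\qquad\xi_j=p^{-1/2}\zeta_j,$$
$$\Delta_j=\Bigl(\xi_j,\ p^{-3/4}(\zeta_j^2-1),\ p^{-3/4}\{\partial_y\zeta_j+I(y)^{1/2}\}\Bigr),\qquad V=(V_1,V_2,V_3)=\sum_j\Delta_j.$$
Under $Q$, we have $X\in\mathcal B^p$ with probability tending to one. Also $V_1=T+o(1)$ and $(V_2,V_3)=O_P(p^{-1/4})$.

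Fix $G\in C_c^\infty(\mathbb R\times(0,1))$, to be chosen below. Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Put $F(v,y)=\chi(v_2,v_3)G(v_1,y)/\varphi(v_1)$ and
$$M(x,y)=(-1)^{k+1}1\{x\in\mathcal B^p\}\sum_{j_0,\dots,j_k\text{ distinct}}\xi_{j_0}\cdots\xi_{j_k}\,F\Bigl(V-\sum_{l=0}^k\Delta_{j_l},\,y\Bigr).$$

If $|A|\le k$, each summand has an index $j\notin A$. The summand depends on $x_j$ only through $1_{\mathcal B}(x_j)\xi_j$, which has conditional mean zero. Therefore, exactly,
$$E_Q(M\mid X_A,Y)=0\qquad(|A|\le k). \tag{S5}$$

*Step 2: Approximation of $M$.* Choose $K$ so that $F(v,y)=0$ for $|v|\ge K-1$. For large $p$, both $M$ and $\partial_yM$ vanish outside
$$\Omega=\{(x,y):x\in\mathcal B^p,\ |V|<K\}.$$
Consider the submultiplicative seminorm $\|u\|_\Omega=\sup_\Omega(|u|+p^{-1/2}|\partial_yu|)$. We have $\|V\|_\Omega\lesssim1$ and $\|\Delta_j\|_\Omega\lesssim p^{-1/2}$. The last two coordinates of $\Delta_j$ have seminorm $\lesssim p^{-3/4}$.

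Write $F(v,y)=\int\widehat F(\omega,y)e^{i\omega\cdot v}d\omega$. Both $\widehat F$ and $\partial_y\widehat F$ decrease rapidly in $\omega$, uniformly in $y$. Put $z_j=\xi_je^{-i\omega\cdot\Delta_j}$, and let $e_l$ be the $l$th elementary symmetric polynomial. On $\Omega$,
$$M=(-1)^{k+1}\int\widehat F(\omega,y)\,e^{i\omega\cdot V}(k+1)!\,e_{k+1}(z_1,\dots,z_p)\,d\omega.$$

For real $u$, we have $\|e^{-iu}-1\|_\Omega\le\|u\|_\Omega$ and $\|e^{-iu}-1+iu\|_\Omega\le\|u\|_\Omega^2$. Moreover, $\sum_j\xi_j^2=1+p^{-1/4}V_2$. It follows that
$$\sum_jz_j\approx V_1-i\omega_1,\qquad\sum_jz_j^2\approx1,\qquad\sum_jz_j^l\approx0\quad(3\le l\le k+1).$$
Here $\approx$ denotes an error whose seminorm is $\lesssim p^{-1/4}$ times a polynomial in $|\omega|$.

By Newton's identities, $(k+1)!\,e_{k+1}$ is a polynomial in these power sums that does not depend on $p$. At the arguments $(u,1,0,\dots,0)$ it equals the Hermite polynomial $\mathrm{He}_{k+1}(u)$. Hence $(k+1)!\,e_{k+1}\approx\mathrm{He}_{k+1}(V_1-i\omega_1)$. Finally,
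$$(-1)^l\,\mathrm{He}_l(t-i\omega_1)\,e^{i\omega_1t}=\partial_t^l\{e^{i\omega_1t}\varphi(t)\}/\varphi(t).$$
Integrating over $\omega$, and writing $W(t,y)=\partial_t^{k+1}G(t,y)/\varphi(t)$, we obtain
$$\|M-\chi(V_2,V_3)W(V_1,y)\|_\Omega\lesssim p^{-1/4}. \tag{S6}$$

*Step 3: Preserving the $k$-wise marginals.* If $g$ is $k$-admissible, its vanishing moments give a compactly supported $G$ with $\partial_t^{k+1}G=g$. Take $\rho=1+M$. By (S5), the required marginals are preserved.

*Step 4: Preserving the covariate law as well.* If $g$ is $(k+1)$-admissible, choose $G$ with $\partial_t^{k+2}G=g$. Writing $q(x,y)$ for the joint density of $Q$, take
$$\rho=1-\frac1{q(x,y)}\,\partial_y\Bigl[\frac{q(x,y)M(x,y)}{\{pI(y)\}^{1/2}}\Bigr].$$
On $\Omega$,
$$\partial_y\log q(x,y)=(pI)^{1/2}V_1+O(1),\qquad\partial_yV_1=-(pI)^{1/2}+p^{1/4}V_3,\qquad|\partial_yV_2|+|\partial_yV_3|\lesssim p^{1/4}.$$
By (S6), therefore, $\rho=1+\chi\cdot(\partial_tW-V_1W)+o(1)$ uniformly on $\Omega$. Note that $\partial_tW-tW=g/\varphi$.

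The perturbation $q(\rho-1)$ is the $y$-derivative of a function that vanishes near $y=0$ and $y=1$. Hence the law of $X$ is unchanged. For $|A|\le k$, integrate the perturbation over $y\le y_0$ and over the covariates outside $A$. By (S5) the result is zero for every $y_0$, so the law of $(X_A,Y)$ is also unchanged.

*Step 5: Positivity.* In both cases $\rho=1$ outside $\Omega$, and uniformly on $\Omega$,
$$\rho=1+\chi(V_2,V_3)\,g(V_1,y)/\varphi(V_1)+o(1).$$
Since $0\le\chi\le1$ and $\inf g/\varphi>-1$, the function $\rho$ is bounded and positive for large $p$. The limits in Step 1 give the stated expansion. ∎

### S4. Proofs of Theorem 2 and Corollary 1

A nonnegative polynomial has even degree. This gives $\kappa_{2d}=\kappa_{2d+1}$ and $\kappa_1=\infty$. Small multiples of $t^{2d}$ show that $\kappa_{2d}<\infty$.

Let $(\mathcal J,m)$ denote either $(\mathcal I_{p,k},k+1)$ or $(\mathcal I^-_{p,k},k)$. We show that $\sqrt p\,L(\mathcal J)\to\kappa_m$.

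**Upper bound.** Suppose $m\ge2$, and let $2d$ be the largest even integer not exceeding $m$. Take a nearly optimal $\pi$ and mix it with a small multiple of $t^{2d}$. By convexity, we may then assume that its leading coefficient is positive and that $E\pi(Z,Y)<\alpha$. Apply Lemma 1 with $\psi=\ell_1/\sqrt I$, for which $\sigma=1$ and $J=\sqrt I$.

For $\mathcal I^-_{p,k}$, use $R^-$. It is a sum of integrable functions of $(x_A,y)$ with $|A|\le2d\le k$.

For $\mathcal I_{p,k}$, use $R^+$. Since $\pi_t$ has degree $2d-1\le k$, the function $S$ is again such a sum. The term $\min_vS$ is integrable and depends on $x$ alone.

In both cases $E_{Q'}R=E_QR$ for all $Q'\in\mathcal J$, and this value is below $\alpha$ for large $p$. The rule $(1-R)_+$ is therefore valid. Lemma 1 gives $\limsup\sqrt p\,L(\mathcal J)\le\kappa_m$.

**Lower bound.** For $s>0$ and $\lambda\ge0$, define
$$\Psi_\lambda(s)=\inf_\pi\Bigl\{s\int(1-\pi)_+\,dt+\lambda E\pi(Z)\Bigr\},$$
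where $\pi$ ranges over nonnegative polynomials in $t$ of degree at most $m$. This function is concave, hence continuous, in $s$, and is at most $\lambda$. We first claim that
$$\kappa_m\le\sup_{\lambda\ge0}\bigl[E\Psi_\lambda\{I(Y)^{-1/2}\}-\lambda\alpha\bigr]. \tag{S7}$$

For $m=1$ we have $\Psi_\lambda=\lambda$, so both sides are infinite. For $m\ge2$, $\kappa_m$ is a finite, convex and nonincreasing function of $\alpha$. A subgradient $-\lambda$ gives, for every $\pi\in\Pi_m$,
$$\kappa_m\le E\Bigl\{I(Y)^{-1/2}\!\int(1-\pi)_+dt+\lambda\pi(Z,Y)\Bigr\}-\lambda\alpha.$$
Glue nearly optimal polynomials by a partition of unity in $y$. Convexity then yields (S7). The term $\lambda=0$ contributes zero, so we fix $\lambda>0$ from now on.

Next we dualize the one-dimensional problem. For $b\in\mathbb R^{m+1}$, let $\Xi(b)$ be the supremum of $\int\min\{s,\lambda(\varphi+g)\}\,dt$ over $g\in C_c^\infty(\mathbb R)$ with $\inf g/\varphi>-1$ and $\int t^lg=b_l$ for $0\le l\le m$. The function $\Xi$ is concave, is at most $\lambda(1+b_0)$, and is finite near zero. Write a supergradient at zero as $\lambda$ times the coefficient vector of a polynomial $\pi$. For every $\nu=\varphi+g$ with $g\in C_c^\infty(\mathbb R)$ and $\inf g/\varphi>-1$,
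$$\int\min(s,\lambda\nu)\,dt-\lambda\int\pi\nu\,dt\le\Xi(0)-\lambda E\pi(Z).$$

Such functions approximate every bounded, compactly supported $\nu\ge0$ in $L^1\{(1+|t|^m)\,dt\}$. The inequality therefore extends to all of these $\nu$. It forces $\pi\ge0$, since otherwise the left side is unbounded. Taking $\nu=(s/\lambda)1\{\pi<1,\ |t|\le K\}$ and letting $K\to\infty$ gives $\Psi_\lambda(s)\le\Xi(0)$.

Now partition $[0,1]$ into finitely many intervals on which $I$ is nearly constant. On each, take a function nearly attaining $\Xi(0)$. Multiply it by a smooth cutoff in $y$ that equals one on most of the interval. For any $\epsilon>0$, this produces an $m$-admissible $g$ with
$$E\int\min\bigl[I(Y)^{-1/2},\lambda\{\varphi(t)+g(t,Y)\}\bigr]dt\ge E\Psi_\lambda\{I(Y)^{-1/2}\}-\epsilon. \tag{S8}$$

Let $Q'\in\mathcal J$ and $\rho$ be given by Lemma 2. Every rule $\theta$ that is valid on $\mathcal J$ satisfies
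$$\sqrt p\,\Lambda(\theta)+\lambda\alpha\ge E_Q\Bigl\{\frac{\sqrt p\,\theta}{q(Y\mid X)}+\lambda\rho(1-\theta)\Bigr\}\ge E_Q\min\Bigl\{\frac{\sqrt p}{q(Y\mid X)},\lambda\rho\Bigr\}.$$
By (S4), Lemma 2 and bounded convergence, the right side tends to the left side of (S8). Together with (S7), this gives $\liminf\sqrt p\,L(\mathcal J)\ge\kappa_m$.

**The value of $\kappa_2$.** The polynomial $\pi=a(y)t^2$ is feasible. Its objective value is $\frac43E(aI)^{-1/2}$, which is the claimed expression.

For the converse, note that $\lambda=\frac23a^{-3/2}I^{-1/2}$ does not depend on $y$. The density $\frac32a^{3/2}1\{|t|\le a^{-1/2}\}$ has mass $3a\le1$. Placing the remaining mass at zero gives a law with mean zero and variance one. Thus every nonnegative quadratic satisfies
$$\lambda E\pi(Z)\ge I^{-1/2}\int_{|t|\le a^{-1/2}}\pi\,dt.$$
It follows that $I^{-1/2}\int(1-\pi)_+dt+\lambda E\pi(Z)\ge2(aI)^{-1/2}$. Average over $Y$ and subtract $\lambda\alpha=\frac23E(aI)^{-1/2}$ to finish the proof. ∎

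**Proof of Corollary 1.** By (S4), $\tau_p/(pI)^{1/2}\to\varphi(z)$. The events $\{Y\in C_Q(X)\}$ and $\{|T|\le z\}$ therefore differ with vanishing $Q$-probability. Bounded convergence gives
$$\sqrt p\,L(\{Q\})=E_Q\bigl[\sqrt p\,1\{Y\in C_Q(X)\}/q(Y\mid X)\bigr]\to2z/\sqrt I.$$
Theorem 2 now yields the ratio.

Since $z>1$, there is a smooth, compactly supported density $\nu$ with mean zero, variance one and mass at least $z^{-2}-\epsilon$ outside $[-z,z]$. It is obtained by smoothing a three-point law.

Let $\chi_K$ be a smooth cutoff equal to one on $[-K,K]$. The moments of orders $0,1,2$ of $(1-\epsilon)(\nu-\chi_K\varphi)$ vanish as $K\to\infty$. They can thus be cancelled by a uniformly small smooth correction supported in $[-1,1]$. Multiplying by a cutoff in $y$ gives a 2-admissible $g$.

Under the law from Lemma 2, the coverage of $C_Q$ tends to $E\int_{-z}^z\{\varphi(t)+g(t,Y)\}\,dt$. For suitable cutoffs, this is at most $1-z^{-2}+O(\epsilon)$. ∎

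### S5. Proof of Theorem 3

**Upper bounds.** We first construct an additive score whose mean is zero for every outcome distribution. Let
$$s_0(x,y)=-\int_0^yI(v)^{-1/3}\ell_1(x,v)\,dv.$$
The function $E_ys_0(X_1,y)$ lies in $C^3[0,1]$. By Assumption 3, for any $\epsilon>0$ there is a bounded $g$ such that $u(y)=E_y\{s_0(X_1,y)-g(X_1)\}$ has $\|u\|_{C^3}\le\epsilon$. Put
$$s=s_0-g(x)-u(y)-u'(y)\ell_1/I.$$
Then $s$ is bounded, $E_ys(X_1,y)=0$, and
$$\psi:=-\partial_ys=I^{-1/3}\ell_1+u'(1+\ell_2/I)+(u'/I)'\ell_1.$$

The sum of the last two terms has conditional mean zero. This sum and its $y$-derivative are uniformly $O(\epsilon)$. Hence (S1) holds for small $\epsilon$, with $J=I^{2/3}+O(\epsilon)$ and $\sigma^2=I^{1/3}+O(\epsilon)$.

Define
$$h(x)=-\min_y\sum_js(x_j,y),\qquad R=h+\sum_js(x_j,y).$$
This is the score $R^+$ of Lemma 1 for $\pi=t^2/(2J)$. Every law $Q'$ in the model satisfies $E_{Q'}R=E_{Q'}h$, and $|h|\le Cp$.

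Fix $\delta\in(0,\alpha)$ and suppose $n\ge2$. Let $\bar h$ and $\widehat\sigma_h^2$ be the sample mean and unbiased sample variance of $h$. By Maurer and Pontil (2009, Theorem 4), with probability at least $1-\delta$,
$$E_{Q'}h\le\widehat\mu:=\bar h+\Bigl\{\frac{2\widehat\sigma_h^2\log(2/\delta)}n\Bigr\}^{1/2}+\frac{14Cp\log(2/\delta)}{3(n-1)}.$$
Hence the set $\{y:R(x,y)\le U\widehat\mu_+/(\alpha-\delta)\}$ satisfies (1) throughout the model.

Under $Q$, conditional independence and Lemma 1 give
$$\operatorname{var}(h)\le2E_QR^2+2E_Q\Bigl\{\sum_js(X_j,Y)\Bigr\}^2=O(p).$$
Therefore $E\widehat\mu_+\le C(1+p/n)$. The last bound in Lemma 1 shows that the expected length is $O(p^{-1/2}+n^{-1/2})$. For $n\le1$, report $[0,1]$.

If $p\to\infty$ and $n/p\to\infty$, then $\widehat\mu\to\mu_\infty=E\{\sigma^2/(2J)\}$ in $L^1$. Use Lemma 1, monotonicity in $\tau$ and uniform integrability. They show that $\sqrt p$ times the expected length tends to
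$$\frac43\Bigl(\frac{2\mu_\infty}{\alpha-\delta}\Bigr)^{1/2}E\{J(Y)^{-1/2}\}.$$
This tends to $\kappa_2$ as $\epsilon,\delta\to0$.

**Lower bounds.** As in Theorem 1(b), $L_{n,p}\ge L(\mathcal I_{p,1})$. By Theorem 2, it remains only to prove $L_{n,p}\ge c(n+1)^{-1/2}$.

Choose $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $E\beta(Y)\ge(1+\alpha)/2$. Draw $(X,Y)\sim Q$. With probability $\beta(Y)$, add to $Y$ an independent uniform variable on $[-t,t]$, where $t$ is small. Call the resulting law $\widetilde Q$. Its covariate law is $Q_X$.

Put $q_1(x,y)=q(y)f(x\mid y)$. The density of $(X_j,Y)$ under $\widetilde Q$ is
$$\widetilde q_1(x,y)=q_1(x,y)+\frac1{2t}\int_{-t}^t\{(\beta q_1)(x,y-v)-(\beta q_1)(x,y)\}\,dv.$$
The linear term in $v$ integrates to zero. Since $\ell_1$ and $\ell_2$ are bounded, Taylor's theorem gives $\widetilde q_1\le(1+\eta)q_1$ with $\eta=C_2t^2$.

Thus $\{q_1-(1-\eta)\widetilde q_1\}/\eta$ is a probability density. Let $Q''$ have this law for each pair $(X_j,Y)$, with the covariates conditionally independent given $Y$. Then $Q'=(1-\eta)\widetilde Q+\eta Q''$ has pair marginals $q_1$, so it belongs to the model.

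Under $Q'$, all $n+1$ target individuals come from $\widetilde Q$, except with probability at most $(n+1)\eta$. In that case their covariates are distributed as under $Q$. A perturbed test outcome falls in $\widehat C$ with conditional probability at most $|\widehat C|/(2t)$. Validity under $Q'$ therefore requires
$$1-\alpha\le(n+1)C_2t^2+\frac{1-\alpha}2+\frac{E_Q|\widehat C|}{2t}.$$
Taking $t$ to be a small constant multiple of $(n+1)^{-1/2}$ completes the proof. ∎
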